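# Optimal Generalization Bounds for Marginal Product Basis Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal product basis represents multidimensional functional data by $K$ separable functions learned from $N$ subjects. Consagra, Venkataraman and Qiu bounded its generalization error by three approximation terms and an $O_p(N^{-1/2})$ remainder, for fixed ranks and under an identifiability condition. We prove a non-asymptotic oracle inequality with leading constant one that requires no identifiability. Its remainder is governed by the eigenvalues and by the additional variance that $2K$ separable functions can explain. For a Gaussian process with $r\le K$ nonzero eigenvalues, the remainder is of order this additional variance times $\sqrt{r/N}$, whatever the marginal ranks and the dimension of the domain. A matching lower bound holds for all estimators. We also determine the minimax generalization error over smoothness classes, including the worst-case cost of separability. Finally, we extend the inequality to noisy observations on a grid.

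*Keywords:* functional data; basis representation; tensor decomposition; oracle inequality; minimax rate

## 1 Introduction

The analysis of functional data usually starts by expanding each observation in a basis. On a $D$-dimensional domain, a tensor product basis needs a number of elements exponential in $D$. Consagra, Venkataraman and Qiu (2021), hereafter CVQ, proposed instead to learn a *marginal product basis* (MPB): $K$ products of marginal functions, chosen to minimize the reconstruction error on the sample.

Their Theorem 2.1 bounds the error on a new subject by the sum of an eigenvalue tail, a separability cost, a truncation bias and an $O_p(N^{-1/2})$ term. The proof passes through consistency of the marginal factors, so it needs the best tensor approximation to exist and be unique. It gives no rate for the separability cost, and it does not say how the remainder depends on the ranks. The latter matters in practice, since their imaging study fits $K=500$ functions to $N=50$ subjects.

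The strongest finite-sample bounds we know of come from two neighboring problems. Following Shawe-Taylor et al. (2005), Reiß and Wahl (2020, Proposition 2.5) bound the excess risk of principal component analysis (PCA) in terms of the eigenvalues, by an argument that adapts to constrained subspaces. For Gaussian data, the projection-cost preserving sketches of Cohen et al. (2015) give a relative error of order $\sqrt{K/N}$ once $N$ exceeds a multiple of $K$. Guarantees for functional tensor decompositions, such as those of Han, Shi and Zhang (2021), instead concern recovery of the factors under incoherence.

In this paper we prove an inequality that contains the PCA and sketching bounds as its two extreme cases and can be smaller than both by a power of $K$. The starting point is that the fitted and the optimal bases together form an MPB of size at most $2K$. Comparing them inside their joint span cancels both the variance they share and the variance they both miss. What remains is controlled by the gain from doubling the rank. We show that the resulting rate is minimax optimal. We then make the approximation terms explicit as well, using an algebraic counting method that Malykhin (2022) applied to single functions.

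Section 2 states the results for fully observed functions, and Section 3 treats noisy data on a grid. Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Marginal Product Models

### 2.1 Background and Model Description

Let $D\ge2$ and $\mathcal H=\bigotimes_{d=1}^D H_d$, where $H_d=\mathbb L^2(\mathcal M_d)$. Let $H_{m_d,d}$ be the span of the first $m_d$ elements of a basis of $H_d$, and put $\mathcal H_{\boldsymbol m}=\bigotimes_d H_{m_d,d}$. A *product function* is an element $\xi_1\otimes\cdots\otimes\xi_D$ with $\xi_d\in H_{m_d,d}$.

Fix $1\le K\le\dim\mathcal H_{\boldsymbol m}$. Let $\mathcal V_K$ be the family of $K$-dimensional spaces spanned by product functions, with $\mathcal V_{2K}=\{\mathcal H_{\boldsymbol m}\}$ if $2K>\dim\mathcal H_{\boldsymbol m}$. Any span of at most $K$ product functions lies in a member of $\mathcal V_K$.

Let $U,U_1,\dots,U_N$ be i.i.d. centered random elements of $\mathcal H$ with $\mathbb E\|U\|^2<\infty$. The covariance operator $C$ has eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and an orthonormal eigenbasis $(\psi_j)$. Write $Z_j=\langle U,\psi_j\rangle$ and $T_r=\sum_{j>r}\rho_j$. With $P_V$ the orthogonal projection onto $V$, set
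$$
R(V)=\mathbb E\|U-P_VU\|^2,\qquad \widehat R(V)=\frac1N\sum_{i=1}^N\|U_i-P_VU_i\|^2 .
$$

**Definition 2.1 (Oracle error and doubling gain).** The oracle error is $R_K=\inf_{V\in\mathcal V_K}R(V)$. The doubling gain is $\Gamma_K=R_K-R_{2K}$.

**Definition 2.2 (Empirical MPB).** Given $\delta\ge0$, an empirical MPB is any measurable $\widehat V\in\mathcal V_K$ with $\widehat R(\widehat V)\le\inf_{\mathcal V_K}\widehat R+\delta$.

The tolerance $\delta$ covers both optimization error and the possibility that the infimum is not attained (de Silva and Lim, 2008).

Expanding $R(V)=\sum_j\rho_j\|\psi_j-P_V\psi_j\|^2$ and applying Pythagoras' theorem gives
$$
R_K\le T_K+\inf_{V\in\mathcal V_K}\sum_{j\le K}\rho_j\|P_{\mathcal H_{\boldsymbol m}}\psi_j-P_V\psi_j\|^2+\mathbb E\|U-P_{\mathcal H_{\boldsymbol m}}U\|^2. \tag{1}
$$
These are the three approximation terms of CVQ. The middle one is their separability cost, the weighted error of a rank-$K$ canonical polyadic (CP) approximation. It therefore suffices to compare $R(\widehat V)$ with $R_K$.

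**Assumption 1.** For some $L\ge1$ and all $f\in\mathcal H$, $\mathbb E\exp\langle U,f\rangle\le\exp(L^2\langle Cf,f\rangle/2)$.

Gaussian processes satisfy this with $L=1$. Unless stated otherwise, $c$ denotes a constant that depends only on $L$ and may change between occurrences.

### 2.2 Generalization Properties

Put $k=K\wedge N$. For integers $0\le r\le k$, define
$$
\Psi_r=\sqrt{\frac{\Gamma_K(\Gamma_K+T_r)\,r}{N}}+\sum_{r<j\le k}\sqrt{\frac{\rho_jT_{j-1}}N}+\frac1N\sum_{j>r}(j\wedge k)\rho_j. \tag{2}
$$

**Theorem 2.1 (Generalization Error).** *Let $\widehat V$ be any empirical MPB.*

*(a) Suppose Assumption 1 holds. If $0\le r\le K$, $x\ge1$ and $N\ge c(r+x)$, then with probability at least $1-e^{-x}$,*
$$
R(\widehat V)\le R_K+c\,(x\Psi_r+\delta).
$$

*(b) Suppose only that $\mathbb E\|U\|^4<\infty$. Then for all $N\ge1$ and $\lambda>0$,*
$$
\mathbb ER(\widehat V)\le R_K+2\sqrt{\frac{(\Gamma_K+K\lambda)v_\lambda}N}+\frac{2v_\lambda}N+2\delta,
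\qquad v_\lambda=\sum_{i,j}\frac{2\operatorname{Var}(Z_iZ_j)}{\rho_i+\rho_j+2\lambda}.
$$

Since $v_\lambda\le\mathbb E\|U\|^4/\lambda$, letting $\lambda\to\infty$ in (b) gives the remainder $2\sqrt{K\,\mathbb E\|U\|^4/N}+2\delta$. With (1), this recovers the conclusion of CVQ without identifiability. Their proof uses $\mathbb E[\|U\|^2(\sum_j|Z_j|)^2]<\infty$, which implies our moment condition. If moreover $\mathbb EZ_j^4\le\kappa\rho_j^2$ for all $j$, then $v_\lambda\le\kappa(\sum_j\sqrt{\rho_j})^2$. Under their assumption $\sum_j\sqrt{\rho_j}<\infty$, letting $\lambda\to0$ then gives a remainder of order $\sqrt{\Gamma_K/N}+1/N+\delta$, uniformly in $K$ and $\boldsymbol m$.

In (a), the choice $r=0$ recovers the order of the Reiß–Wahl bound. The choice $r=K$ recovers the sketching bound $R_K\sqrt{K/N}$, because $\Gamma_K\le R_K$ and $T_K\le R_K$. Intermediate choices can do much better, and they allow $N\ll K$.

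* If $C$ has rank $r\le K$, then $\Psi_r=\Gamma_K\sqrt{r/N}$, however large the eigenvalues are.
* Suppose $\rho_j\asymp j^{-1-\alpha}$ with $\alpha>1/2$, and $R_K\asymp K^{-\nu}$ with $0<\nu<\alpha$. Then $r\asymp K^{\nu/\alpha}$ gives $\Psi_r\lesssim K^{-\nu+\nu/(2\alpha)}N^{-1/2}$. The two earlier bounds are at best of order $N^{-1/2}$ and $K^{-\nu+1/2}N^{-1/2}$.

The next result shows that the doubling gain is intrinsic to the problem.

**Theorem 2.2 (Minimax Excess Error).** *Let $2\le r\le k$, $\gamma>0$ and $t\ge0$. Let $\mathcal G$ be the class of centered Gaussian processes with $\Gamma_K\le\gamma$ and $T_r\le t$, and put*
$$
\Phi=\gamma\sqrt{\frac rN}+\sqrt{\frac{(\gamma\wedge t)\,t\,k}N}+\frac{tk}N .
$$

*(a) If $x\ge1$ and $N\ge c(r+x)$, then for each process in $\mathcal G$ we have $R(\widehat V)-R_K\le c(x\Phi+\delta)$ with probability at least $1-e^{-x}$.*

*(b) Suppose $m_1\ge\max(6K,3Kt/\gamma)$ and $m_2\cdots m_D\ge K$. For every $\mathcal V_K$-valued estimator $\widetilde V$, some process in $\mathcal G$ has $R(\widetilde V)-R_K\ge\Phi/c$ with probability at least $1/4$.*

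When $t=0$, unconstrained PCA has zero error as soon as $N\ge r$. The term $\gamma\sqrt{r/N}$ is thus a statistical price of separability itself.

### 2.3 Approximation Properties

Take $m_1=\dots=m_D=m$. Let $P_{(n)}$ project onto the tensor product space $\mathcal H_{(n)}$ with all marginal ranks equal to $n$, with $P_{(0)}=0$. For $\alpha,\beta>0$, let $\mathcal S$ be the class of centered Gaussian processes satisfying
$$
T_j\le(j+1)^{-\alpha},\qquad \mathbb E\|U-P_{(n)}U\|^2\le(n+1)^{-\beta}\qquad(j,n\ge0).
$$
For Fourier bases, periodic Sobolev smoothness $s$ gives the second condition with $\beta=2s$, up to scaling. Define $\nu$ by
$$
\frac1\nu=\frac{D-1}\beta+\frac1{\max(\alpha,\beta)} .
$$

**Theorem 2.3 (Minimax Generalization Error).** *With constants depending only on $\alpha,\beta,D$,*
$$
\sup_{\mathcal S}R_K\asymp m^{-\beta}+K^{-\nu},\qquad
\inf_{\widetilde V}\sup_{\mathcal S}\mathbb ER(\widetilde V)\asymp m^{-\beta}+K^{-\nu}+\min(N^{-\alpha},K^{-\beta/D}),
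$$
*where the infimum is over $\mathcal V_K$-valued estimators. Every empirical MPB satisfies*
$$
\sup_{\mathcal S}\mathbb ER(\widehat V)\lesssim m^{-\beta}+K^{-\nu}+N^{-\alpha}+\delta .
$$

A fixed tensor product basis with $K$ elements has error at most $K^{-\beta/D}$. Learning can therefore improve the worst-case exponent exactly when $\alpha>\beta$. In that case, of order $K^{\nu/\alpha}\le K^{1/D}$ subjects suffice to reach the oracle rate.

On the other hand, $\nu<\alpha$ whenever $\alpha>\beta/D$. For large $m$, the separability cost in (1) then has worst-case order $K^{-\nu}$, and it dominates the eigenvalue tail.

## 3 Estimation from Discrete Observations

In applications one observes $Y_i=U_i+\varepsilon_i$ on an $n_1\times\cdots\times n_D$ grid. We take the noise entries to be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the $U_i$.

In this section $H_d=\mathbb R^{n_d}$ with the averaged inner product, and $H_{m_d,d}$ is the $m_d$-dimensional span of the evaluated marginal basis. Assumption 1, $R$, $R_K$, $\Gamma_K$ and $\Psi_r$ refer to the noiseless process on the grid. The noise covariance is then $\tau I$, where $\tau=\sigma^2/\prod_dn_d$.

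Let $\widehat V_Y\in\mathcal V_K$ minimize $N^{-1}\sum_i\|Y_i-P_VY_i\|^2$ to within $\delta$. This is the unpenalized least squares estimator of CVQ, which their generalization theorem does not cover.

**Theorem 3.1 (Generalization Error under Noise).**

*(a) Under the conditions of Theorem 2.1(a), put $p=K(\sum_dm_d)\log(2KD)+x$. With probability at least $1-3e^{-x}$,*
$$
R(\widehat V_Y)\le R_K+c\left\{x\Psi_r+\sqrt{\frac{(\Gamma_K+K\tau)\tau p}N}+\frac{\tau p}N+\delta\right\}.
$$

*(b) Suppose $m_1\ge2K$. For every $\mathcal V_K$-valued estimator $\widetilde V$, there is a Gaussian process with $R_K=0$ such that, with probability at least $1/4$,*
$$
R(\widetilde V)\ge\frac{K\tau}c\left(\sqrt{\frac{m_1}N}+\frac{m_1}N\right).
$$

The noise thus enters through the sum of the marginal ranks rather than their product. Suppose $R_K=0$, $N\ge cK$ and $m_1=\max_dm_d\ge2K$. Then $\Psi_K=0$, and for fixed $x$ and negligible $\delta$ the two bounds agree up to a factor of order $D\log(2KD)$.

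## 4 Discussion and Future Work

We have shown that the sampling error of an MPB is controlled by the eigenvalues and by the drop in oracle error between ranks $K$ and $2K$. Identifiability and conditioning of the factors play no role.

Three questions remain open. First, the lower bound in Theorem 2.2 uses a large marginal rank, and smaller remainders may be possible when every $m_d$ is far below $K$. Second, Theorem 3.1 leaves a factor $D\log(2KD)$, and we have not shown that its term mixing $\Gamma_K$ and $\tau$ is necessary. Third, our guarantees are statistical. Tensor approximation is NP-hard in general (Hillar and Lim, 2013), and we do not bound the tolerance $\delta$ reached by any particular algorithm.

# SUPPLEMENTARY MATERIAL

## S1 Theory and Proofs

### Notation and Technical Tools

For self-adjoint operators write $\langle A,B\rangle=\operatorname{tr}(AB)$. The Hilbert–Schmidt and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Let $\widehat C=N^{-1}\sum_iU_i\otimes U_i$ and $\Delta=\widehat C-C$. Entries of operators on $\mathcal H$ refer to the basis $(\psi_j)$. Standard concentration inequalities are used as stated in Vershynin (2018).

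We need Theorem 9 of Koltchinskii and Lounici (2017). If a random element with covariance $\Sigma$ satisfies Assumption 1 and $u\ge1$, then with probability at least $1-e^{-u}$ its sample covariance obeys
$$
\|\widehat\Sigma-\Sigma\|_{op}\le c\left(\sqrt{\|\Sigma\|_{op}\,s/N}+s/N\right),\qquad s=\operatorname{tr}\Sigma+u\|\Sigma\|_{op}\le2u\operatorname{tr}\Sigma. \tag{S.1}
$$
Assumption 1 is preserved by bounded linear maps.

We also use the following implication, valid for $a,b,w,z\ge0$:
$$
b-a\le w(\sqrt a+\sqrt b)+z\quad\Longrightarrow\quad b-a\le2w\sqrt a+2w^2+2z. \tag{S.2}
$$
Indeed, completing squares gives $\sqrt b\le\sqrt a+w+\sqrt z$, and we substitute this into the hypothesis.

### Reduction to the Joint Span

Fix $\epsilon>0$ and a deterministic $V^*\in\mathcal V_K$ with $R(V^*)\le R_K+\epsilon$. Put $g=\Gamma_K+\epsilon$. For $V\in\mathcal V_K$ define
$$
Q_1=P_{V+V^*}-P_{V^*},\qquad Q_2=P_{V+V^*}-P_V .
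$$
These are orthogonal projections of the same rank, which is at most $K$. Set $a=\langle Q_1,C\rangle$ and $b=\langle Q_2,C\rangle$, and define $\hat a,\hat b$ in the same way from $\widehat C$.

The space $V+V^*$ is spanned by $2K$ product functions, so $R(V+V^*)\ge R_{2K}$. Since $a=R(V^*)-R(V+V^*)$, we obtain
$$
a\le g,\qquad b-a=R(V)-R(V^*),\qquad \hat b-\hat a=\widehat R(V)-\widehat R(V^*). \tag{S.3}
$$
All upper bounds below are continuous in $g$, so we may let $\epsilon\downarrow0$ at the end of each proof.

### Generalization Error

The next lemma combines (S.3) with two known devices: splitting the spectrum into a head and a tail, as in Cohen et al. (2015), and weighting the sample covariance, as in Reiß and Wahl (2020).

**Lemma S1.** *Assume the conditions of Theorem 2.1(a), and let $\Psi$ be (2) with $g$ in place of $\Gamma_K$. With probability at least $1-e^{-x}$, simultaneously for all $V\in\mathcal V_K$,*
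$$
b-a\le c\{x\Psi+(\hat b-\hat a)_+\},\qquad \hat a\le c(g+x\Psi).
$$

*Proof.* Put $z=(\hat b-\hat a)_+$ and $u=x+3$. In each of two cases we intersect at most four events, each failing with probability at most $e^{-u}$ and none depending on $V$. Throughout,
$$
b-a\le|\langle Q_1,\Delta\rangle|+|\langle Q_2,\Delta\rangle|+z. \tag{S.4}
$$
Let $Q$ be any orthogonal projection of rank at most $K$, and put $q=\langle Q,C\rangle=\sum_i\rho_iQ_{ii}$. Note that $\sum_jQ_{ij}^2=Q_{ii}\le1$. Rows of $\Delta$ with $\rho_i=0$ vanish almost surely and are omitted.

**Case 1: $2r\le K$.** Define
$$
\eta=\Big\|\big(\Delta_{ij}/\sqrt{\rho_i\rho_j}\big)_{i,j\le r}\Big\|_{op},\qquad
B^2=\sum_{i\le r<j}\frac{\Delta_{ij}^2}{\rho_i},\qquad
F_1=2\sum_{r<i\le k}\Big(\sum_{j\ge i}\Delta_{ij}^2\Big)^{1/2},
$$
$$
F_2=\min\Big\{K\|(\Delta_{ij})_{i,j>k}\|_{op},\ T_k+\sum_{j>k}\widehat C_{jj}\Big\},
$$
with $\eta=B=0$ if $r=0$. Split $\sum_{i,j}Q_{ij}\Delta_{ij}$ into four parts.

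* The block $i,j\le r$ contributes at most $\eta q$ in absolute value, because the corresponding block of $Q$ is positive semidefinite.
* Pairs with exactly one index at most $r$ contribute at most $2B\sqrt q$, by Cauchy–Schwarz.
* Pairs with $r<i\wedge j\le k$ contribute at most $F_1$, by Cauchy–Schwarz in each row.
* The block $i,j>k$ contributes at most $F_2$, because that block of $Q$ lies between $0$ and $I$ and has trace at most $K$.

Thus, with $F=F_1+F_2$,
$$
|\langle Q,\Delta\rangle|\le\eta q+2B\sqrt q+F. \tag{S.5}
$$

By (S.1) and $N\ge c(r+x)$, we have $\eta\le\min(1/2,\,c\sqrt{xr/N})$. The variable $Z_iZ_j$ has sub-exponential norm at most $c\sqrt{\rho_i\rho_j}$. Since $u\le N$, Bernstein's inequality gives $\|\Delta_{ij}\|_{L^u}\le c\sqrt{u\rho_i\rho_j/N}$. Minkowski's and Markov's inequalities then yield
$$
B\le c\sqrt{xrT_r/N},\qquad F_1\le c\sqrt x\sum_{r<j\le k}\sqrt{\rho_jT_{j-1}/N}.
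$$

If $k=N$, the same moment bound gives $F_2\le cT_N$, and $T_N$ is at most the third term of (2). If $k=K$, then (S.1) gives
$$
F_2\le cxK\big(\sqrt{\rho_{K+1}T_K/N}+T_K/N\big)\le cx\Psi .
$$
Here we used that the second term of (2) has at least $K/2$ summands, each at least $\sqrt{\rho_{K+1}T_K/N}$.

Altogether $\eta g+B\sqrt g+B^2+F\le cx\Psi$. The bound on $\hat a$ now follows from (S.5). For the other bound we may assume $b\ge a$. Inserting (S.5) in (S.4) and using $\eta(a+b)\le2\eta g+(b-a)/2$ gives
$$
b-a\le4B(\sqrt a+\sqrt b)+4\eta g+4F+2z .
$$
An application of (S.2) finishes this case.

**Case 2: $2r>K$.** Let $C_\lambda=C+\lambda I$ with $\lambda=g/K$, and now put $\eta=\|C_\lambda^{-1/2}\Delta C_\lambda^{-1/2}\|_{op}$. Then
$$
|\langle Q,\Delta\rangle|\le\eta\langle Q,C_\lambda\rangle\le\eta(q+g). \tag{S.6}
$$
The covariance of $C_\lambda^{-1/2}U$ has norm at most one. Its trace is at most $r+T_r/\lambda\le2r(g+T_r)/g$. So (S.1) gives $\eta g\le cx\Psi$, and (S.6) gives $\hat a\le g+2\eta g$, as required.

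If $\eta\le1/2$, then (S.4) and (S.6) give $(1-\eta)(b-a)\le4\eta g+z$, which suffices.

To handle $\eta>1/2$, write $P^*=P_{V^*}$. The vector $P^*U$ has dimension at most $K<2r$. Applying (S.1) after whitening it, we may also assume $P^*CP^*\preceq2P^*\widehat CP^*$. Using the identity $Q_2=Q_2P^*+Q_2Q_1$ twice,
$$
\sqrt b\le\sqrt a+\|Q_2P^*C^{1/2}\|_F\le\sqrt a+\sqrt2\,\|Q_2P^*\widehat C^{1/2}\|_F\le\sqrt a+\sqrt2\big(\sqrt{\hat b}+\sqrt{\hat a}\big).
$$
When $\eta>1/2$ we have $a\le2\eta g$, $\hat a\le4\eta g$ and $\hat b\le\hat a+z$. Hence $b\le c(\eta g+z)$. ∎

**Proof of Theorem 2.1.** For $V=\widehat V$, (S.3) gives $\hat b-\hat a\le\delta$. Part (a) follows from Lemma S1.

For (b), use the weights of the Bures metric and set $W^2=\sum_{i,j}2\Delta_{ij}^2/(\rho_i+\rho_j+2\lambda)$. Then $\mathbb EW^2=v_\lambda/N$. For a projection $Q$ of rank at most $K$,
$$
\tfrac12\sum_{i,j}Q_{ij}^2(\rho_i+\rho_j+2\lambda)\le\langle Q,C\rangle+K\lambda .
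$$
Cauchy–Schwarz therefore gives $|\langle Q,\Delta\rangle|\le W\sqrt{\langle Q,C\rangle+K\lambda}$. Insert this in (S.4) and apply (S.2) to $a+K\lambda$ and $b+K\lambda$. We get
$$
b-a\le2W\sqrt{g+K\lambda}+2W^2+2\delta .
$$
Taking expectations completes the proof. ∎

### Minimax Excess Error

The following is a version of the lower bound for spiked covariance models (see Cai, Ma and Wu, 2013). We give a proof because our estimators $A$ need not be projections.

**Lemma S2.** *There is an absolute constant $\epsilon_0\in(0,1]$ with the following property. Let $M\ge2s\ge2$, $s/2\le h\le s$, $\omega>0$ and*
$$
0<\theta\le\epsilon_0\,\omega\max\big(\sqrt{M/N},\,M/N\big).
$$
*Let $\Pi$ be a uniformly random rank-$s$ projection on $\mathbb R^M$. Given $\Pi$, observe $N$ independent vectors with law $\mathcal N(0,\omega I+\theta\Pi)$. Then every possibly randomized estimator $A$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le h$ satisfies $\mathbb P(\langle A,\Pi\rangle\le3h/4)\ge1/4$.*

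*Proof.* Let $\pi_1$ be the probability that $\langle A,\Pi\rangle>3h/4$. Let $\pi_0$ be the same probability with $\Pi$ replaced by an independent copy.

For fixed $A$ we have $\mathbb E\langle A,\Pi\rangle\le h/2$, so $\pi_0\le2/3$. Write $\Pi=O\Pi_0O'$ with $O$ uniform on $SO(M)$. The map $O\mapsto\|A^{1/2}O\Pi_0\|_F$ is 1-Lipschitz and has mean at most $\sqrt{h/2}$. Concentration on $SO(M)$ (Vershynin, 2018, Theorem 5.2.7) gives $\pi_0\le2e^{-c_1Ms}$ for an absolute $c_1>0$.

The Kullback–Leibler divergence between the laws of one observation under $\Pi$ and $\widetilde\Pi$ is
$$
\frac{\theta^2(s-\langle\Pi,\widetilde\Pi\rangle)}{2\omega(\omega+\theta)}\le\frac s2\min\Big(\frac{\theta^2}{\omega^2},\frac\theta\omega\Big)\le\frac{\epsilon_0Ms}{2N}.
$$
By convexity, the mutual information between $\Pi$ and the sample is at most $\epsilon_0Ms/2$. By data processing, so is the binary divergence $\mathrm{kl}(\pi_1\|\pi_0)$.

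Suppose $\pi_1>3/4$. Pinsker's inequality gives $\mathrm{kl}(\pi_1\|\pi_0)\ge1/72$. We also have
$$
\mathrm{kl}(\pi_1\|\pi_0)\ge\pi_1\log(1/\pi_0)-\log2\ge\tfrac34c_1Ms-2\log2 .
$$
The larger of these two bounds is at least $c_2Ms$ for an absolute $c_2>0$. This is a contradiction once $\epsilon_0<2c_2$. ∎

**Proof of Theorem 2.2.** (a) By Cauchy–Schwarz in the second term of (2),
$$
\Psi_r\le\sqrt{\Gamma_K(\Gamma_K+T_r)r/N}+2T_r\sqrt{k/N}. \tag{S.7}
$$
If $t\le\gamma$, this is at most $2\Phi$.

Suppose $t>\gamma$. Let $c_0\ge1$ be the constant in the sample size condition of Theorem 2.1(a), and require $N\ge2c_0(r+x)$. If $N\ge c_0(K+x)$, apply that theorem with index $K$, noting that $\Psi_K\le\sqrt{2\gamma tK/N}+tK/N\le2\Phi$. Otherwise $k/N\ge1/(2c_0)$, and (S.7) gives $\Psi_r\le4t\le8c_0\Phi$.

(b) Choose integers $n,M,s$ with $M\ge2s$, $nM\le m_1$, $n\le K$ and $h:=K/n\in[s/2,s]$. Take orthonormal $e_{l,i}\in H_{m_1,1}$ for $l\le n$ and $i\le M$. Take orthonormal product functions $f_1,\dots,f_n$ of the other $D-1$ variables. For $X\sim\mathcal N(0,\omega I+\theta\Pi)$, define
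$$
U=\frac1{\sqrt n}\sum_{l=1}^n\sum_{i=1}^MX_i\,e_{l,i}\otimes f_l. \tag{S.8}
$$
The map $X\mapsto U$ is an isometry, so observing $U$ is equivalent to observing $X$.

Let $y_1,\dots,y_s$ be an orthonormal basis of the range of $\Pi$. The $ns\ge K$ product functions $(\sum_iy_{j,i}e_{l,i})\otimes f_l$ are orthonormal, and each captures variance $(\omega+\theta)/n$. Hence $\operatorname{tr}C-R_K\ge h(\omega+\theta)$.

Conversely, any $V\in\mathcal V_K$ lies in $S\otimes H_2\otimes\cdots\otimes H_D$, where $S$ is the span of its first factors and $\dim S\le K$. Define the $M\times M$ matrix
$$
A_{ij}=\frac1n\sum_l\langle P_Se_{l,i},e_{l,j}\rangle .
$$
Then $0\preceq A\preceq I$ and $\operatorname{tr}A\le h$. Moreover,
$$
\operatorname{tr}C-R(V)\le\mathbb E\|(P_S\otimes I)U\|^2=\langle A,\omega I+\theta\Pi\rangle\le\omega h+\theta\langle A,\Pi\rangle .
$$
It follows that
$$
R(V)-R_K\ge\theta\,(h-\langle A,\Pi\rangle). \tag{S.9}
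$$
So if $\theta$ is as in Lemma S2, every estimator has, for some $\Pi$, excess error at least $\theta h/4$ with probability at least $1/4$. We make two choices of parameters.

*First choice.* Take $M=r$, $s=\lfloor r/2\rfloor$ and $n=\lceil K/s\rceil$, so that $nM\le6K$. Set $\omega=\gamma/(2r)$ and $\theta=\epsilon_0\omega\sqrt{r/N}$. Then $T_r=0$ and $\Gamma_K\le\operatorname{tr}C\le\gamma$. Since $h\ge r/6$, we have $\theta h\ge(\epsilon_0/12)\gamma\sqrt{r/N}$.

*Second choice, for $t>0$.* Take $n=1$, $s=h=K$ and $M=\lceil2Kt/(\gamma\wedge t)\rceil$. Then $2K\le M\le3Kt/(\gamma\wedge t)\le m_1$. Set
$$
\omega=\frac t{2M},\qquad \theta=\min\Big\{\epsilon_0\omega\max\big(\sqrt{M/N},M/N\big),\ \frac t{2K}\Big\}.
$$
Then $T_r\le\operatorname{tr}C\le t$. The eigenfunctions are now product functions, so $\Gamma_K=K\omega\le\gamma$. Finally,
$$
K\theta\ge\frac1c\min\Big\{t,\ \sqrt{(\gamma\wedge t)tK/N}+tK/N\Big\}\ge\frac1{2c}\Big(\sqrt{(\gamma\wedge t)tk/N}+tk/N\Big).
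$$
The better of the two choices proves (b). ∎

### Covering Numbers and Explicit Rates

Zhang and Kileel (2023) bound covering numbers of polynomial images with a term logarithmic in the ambient dimension. We avoid that term by combining the random separation argument of Dudley (1978) with Theorem 3 of Warren (1968). Warren's theorem states that $n\ge J$ real polynomials of degree at most $\ell$ in $J$ variables realize at most $(4e\ell n/J)^J$ sign vectors in $\{\pm1\}^n$.

**Lemma S3.** *Let $f$ be a polynomial map of degree at most $\ell\ge1$ from $\mathbb R^J$ to a Euclidean space, and let $0<\epsilon\le1$. Every subset of $\{f(y)/\|f(y)\|:f(y)\ne0\}$ contains an $\epsilon$-net of itself with at most $(137\ell/\epsilon)^{2J}$ points.*

*Proof.* It suffices to bound the size $M$ of a finite $\epsilon$-separated subset. A uniformly random hyperplane through the origin separates any two of its points with probability at least $\epsilon/\pi$. Take $n=\max(J,\lceil2\pi\epsilon^{-1}\log M\rceil)$ independent hyperplanes. Since $\binom M2e^{-n\epsilon/\pi}<1$, some realization gives the points distinct sign vectors with no zero entries.

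Put $w=J^{-1}\log M$. Warren's theorem gives
$$
e^w\le4e\ell(1+2\pi w/\epsilon)\le(16\pi e\ell/\epsilon)\,e^{w/2}.
$$
The claim follows because $16\pi e<137$. ∎

**Proof of Theorem 2.3.**

*Upper bounds.* Any $V\in\mathcal V_K$ containing $\mathcal H_{(n)}$, with $n=\lfloor K^{1/D}\rfloor$, has $R(V)\le K^{-\beta/D}$. This bounds the minimax error. It also gives the required bound on $R_K$ when $\alpha\le\beta$, since then $\nu=\beta/D$.

If $\alpha>\beta$, take $n=m\wedge\lfloor K^{\nu/\beta}\rfloor$ and $r=\lfloor K^{\nu/\alpha}\rfloor$. Each element of $\mathcal H_{(n)}$ is a sum of $n^{D-1}$ product functions, and $rn^{D-1}\le K$. So some $V\in\mathcal V_K$ contains $P_{(n)}\psi_1,\dots,P_{(n)}\psi_r$. Hence
$$
R_K\le\mathbb E\Big\|U-P_{(n)}\sum_{j\le r}Z_j\psi_j\Big\|^2\le(n+1)^{-\beta}+T_r\le m^{-\beta}+2K^{-\nu}.
$$

For $\widehat V$, note that $R\le1$ on $\mathcal S$, so we may assume $N\ge2c_0$. Apply Theorem 2.1(a) with $r=K\wedge\lfloor N/(2c_0)\rfloor$, and integrate over $1\le x\le N/(2c_0)$. By (S.7),
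$$
\mathbb ER(\widehat V)\le R_K+c(\Gamma_K+T_r+\delta)+e^{-N/(2c_0)}\lesssim R_K+N^{-\alpha}+\delta,
$$
where we used $\Gamma_K\le R_K$ and $T_K\le R_K$.

*Lower bounds.* A Gaussian process in $\mathcal H_{(n)}$ with rank at most $r$ and total variance at most $\min(r^{-\alpha},n^{-\beta})$ belongs to $\mathcal S$. We construct one such process for each term.

**The term $m^{-\beta}$.** Take a rank-one process of variance $(m+1)^{-\beta}$ in $\mathcal H_{(m+1)}\ominus\mathcal H_{(m)}$.

**The term $K^{-\nu}$.** For a large constant $c_D$, set
$$
n=\lceil(c_DK)^{\nu/\beta}\rceil,\qquad r=\lceil(c_DK)^{\nu/\max(\alpha,\beta)}\rceil .
$$
Then $r\le n$ and $rn^D\ge c_DKn$.

The tensors of CP rank at most $K$ in $\mathcal H_{(n)}\otimes\mathbb R^r$ form the image of a polynomial map of degree $D+1$ in at most $K(D+1)n$ variables. By Lemma S3, those of unit norm have a $1/4$-net of size at most $(548(D+1))^{2K(D+1)n}$. A unit tensor within $1/8$ of a tensor of rank at most $K$ lies within $1/2$ of this net. A cap of radius $1/2$ on the unit sphere has normalized measure at most $e^{-rn^D/3}$. So for $c_D$ large enough, some unit tensor $G=(G_1,\dots,G_r)$ is at distance at least $1/8$ from every tensor of rank at most $K$.

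Let $\mu=\min(r^{-\alpha},n^{-\beta})\gtrsim K^{-\nu}$. Put $U=\sqrt\mu\sum_jX_jG_j$ with independent standard normal $X_j$. The projection $P_{(n)}$ preserves separability, so $(P_{(n)}P_VG_j)_{j\le r}$ has CP rank at most $K$ for every $V\in\mathcal V_K$. Therefore
$$
R(V)\ge\mu\sum_j\|G_j-P_{(n)}P_VG_j\|^2\ge\mu/64 .
$$

**The term $\min(N^{-\alpha},K^{-\beta/D})$.** If $N>K$, this term is at most $K^{-\nu}$, because $\nu\le\max(\alpha,\beta/D)$. So suppose $N\le K$, and put $n=\lceil(3K)^{1/D}\rceil$ and $\mu=\min((2N)^{-\alpha},n^{-\beta})$. Let $C=\mu P_S/(2N)$, where $S$ is a uniformly random $2N$-dimensional subspace of $\mathcal H_{(n)}$.

The sample spans an $N$-dimensional space $S_1\subset S$. By rotation invariance, given the sample, $S_2=S\ominus S_1$ is uniform in $\mathcal H_{(n)}\ominus S_1$. Every estimator thus satisfies
$$
\mathbb E\langle P_{\widetilde V},P_{S_2}\rangle\le\frac{KN}{n^D-N}\le\frac N2 .
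$$
Since $R(\widetilde V)\ge\frac\mu{2N}(N-\langle P_{\widetilde V},P_{S_2}\rangle)$, its error averaged over $S$ is at least $\mu/4$. ∎

### Discrete Observations

**Proof of Theorem 3.1.** (a) For $1\le j\le K$, let $\mathcal Q_j$ be the set of projections $Q=P_{V'}-P_V$, where $V'$ is spanned by linearly independent product functions $\zeta_1,\dots,\zeta_{K+j}$ and $V$ by the first $K$ of them. Unless both vanish, $Q_1$ and $Q_2$ belong to a common $\mathcal Q_j$.

Let $G$ and $G'$ be the Gram matrices of the two bases. We have
$$
\det(G)P_V=\sum_{i,l\le K}\operatorname{adj}(G)_{il}\,\zeta_i\otimes\zeta_l,
$$
and likewise for $V'$. Hence the positive multiple $\det(G)\det(G')Q$ of $Q$ is a polynomial of degree at most $6KD$ in at most $2K\sum_dm_d$ marginal coefficients. We use this to prove two bounds that hold uniformly over $Q\in\bigcup_j\mathcal Q_j$.

*Linear term.* Condition on $U_1,\dots,U_N$. Lemma S3 applies to the normalized nonzero vectors $(QU_i)_{i\le N}$, $Q\in\mathcal Q_j$. Use Dudley's entropy integral, Gaussian concentration and a union bound over $j$. With probability at least $1-e^{-x}$,
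$$
\Big|\frac1N\sum_i\langle QU_i,\varepsilon_i\rangle\Big|\le c\sqrt{\langle Q,\widehat C\rangle\,\tau p/N}. \tag{S.10}
$$

*Quadratic term.* For self-adjoint $A$, put $\Xi(A)=N^{-1}\sum_i\langle A\varepsilon_i,\varepsilon_i\rangle-\tau\operatorname{tr}A$. By the Hanson–Wright inequality, with probability at least $1-2e^{-u}$,
$$
|\Xi(A)|\le c\tau\big(\|A\|_F\sqrt{u/N}+\|A\|_{op}\,u/N\big).
$$
Members of $\mathcal Q_j$ have $\|Q\|_F=\sqrt j$. For each $l\ge0$, Lemma S3 therefore gives a $2^{-l}$-net inside $\mathcal Q_j$ whose cardinality has logarithm at most $c(l+1)p$.

Let $Q^{(l)}$ be the nearest point to $Q$ in this net, and write $Q=Q^{(0)}+\sum_{l\ge1}(Q^{(l)}-Q^{(l-1)})$. The first term has $\|Q^{(0)}\|_F\le\sqrt K$ and $\|Q^{(0)}\|_{op}=1$. The $l$th increment has both norms at most $3\cdot2^{-l}$. At level $l$, take $u$ to be a large multiple of $(l+1)p$. A union bound over all net points, pairs of net points, $l$ and $j$ gives, with probability at least $1-e^{-x}$,
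$$
|\Xi(Q)|\le c\tau\big(\sqrt{Kp/N}+p/N\big). \tag{S.11}
$$

*Conclusion.* Take $V=\widehat V_Y$. By its definition,
$$
\frac1N\sum_i\|Q_2Y_i\|^2\le\frac1N\sum_i\|Q_1Y_i\|^2+\delta .
$$
Expand the squares. The terms $\tau\operatorname{tr}Q_1$ and $\tau\operatorname{tr}Q_2$ cancel, so (S.10) and (S.11) give
$$
\hat b-\hat a\le w\big(\sqrt{\hat a}+\sqrt{\hat b}\big)+z,\qquad w=c\sqrt{\tau p/N},\quad z=\delta+c\tau\big(\sqrt{Kp/N}+p/N\big).
$$
On the event of Lemma S1 we have $\hat a\le c(g+x\Psi)$. Then (S.2) yields
$$
\hat b-\hat a\le c\,(w\sqrt g+w^2+x\Psi+z).
$$
Inserting this in the first inequality of Lemma S1 and using (S.3) proves (a).

(b) We may assume $\tau>0$. Use (S.8) with $n=1$, $M=m_1$ and $s=h=K$, but now take $X\sim\mathcal N(0,\theta\Pi)$, where $\theta=\epsilon_0\tau\max(\sqrt{m_1/N},m_1/N)$. Then $R_K=0$, and (S.9) still holds.

The coordinates of each $Y_i$ along $e_{1,1}\otimes f_1,\dots,e_{1,M}\otimes f_1$ have law $\mathcal N(0,\tau I+\theta\Pi)$. The remaining coordinates are independent noise and only randomize the estimator. Lemma S2 with $\omega=\tau$ shows that, for some $\Pi$, we have $R(\widetilde V)\ge K\theta/4$ with probability at least $1/4$. ∎
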